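# A Short Proof of the Approximation Guarantee for Multi-Path Cost Minimization under Throughput and Maximum Delay Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sender must route traffic of rate $R$ to a receiver at minimum cost, using no path of delay above $D$. Link costs and delays are non-negative, non-decreasing, differentiable, convex functions of the load. Liu, Zeng, Chen, and Liu proved that, for any feasible instance and any $\epsilon\in(0,1)$, their algorithm delivers rate $(1-\epsilon)R$ with maximum delay at most $D/\epsilon$ and cost at most the optimum. Their proof rests on a lemma that measures how much total delay the algorithm removes. We prove the same theorem, for the same algorithm, without that lemma. One comparison between a deleted path and a surviving path reduces the delay bound to Markov's inequality for the initial flow. We also show that, when $D>0$ and loaded links have positive cost, every exact optimum of a single convex program meets the same bounds with no deletion step.**

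## I. Introduction

We consider a flow that is split over several paths of a network whose links become slower and more expensive as their load grows. The goal is to deliver a prescribed rate as cheaply as possible while every path in use meets a deadline. Even feasibility is NP-hard to decide [1, Thm. 1], so efficient algorithms relax the constraints.

The main theorem of Liu, Zeng, Chen, and Liu [1, Thm. 4] states that a relaxation by constant ratios suffices. Their algorithm finds a cheapest flow $g$ of rate $R$ whose *average* delay is at most $D$. It then deletes traffic from the currently slowest path until a rate of $\epsilon R$ is gone. The remaining flow $f$ has maximum delay at most $D/\epsilon$. This paper gives a direct proof of that theorem.

**Existing results.** Correa *et al.* [4] prove that minimizing maximum delay under load-dependent link delays is NP-hard, and obtain ratios that depend on the delay functions. Ben-Ameur *et al.* [7] study a related concurrent flow problem. The deletion procedure is due to Liu, Deng, Zeng, and Chen [2], and it is applied to several unicasts with constant link delays in [3].

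The analyses in [1]–[3] are the closest to ours. They go through the inequality

$$\mathcal T(f)+\epsilon R\cdot\mathcal M(f)\le\mathcal T(g),\tag{1}$$

where $\mathcal T$ is total delay and $\mathcal M$ is maximum delay. In [1] this is Lem. 2, whose proof is omitted with a pointer to [2, Lem. 1]. That argument, which we summarize from memory, follows the total delay through the loop. It bounds the drop in each iteration by separating the links on the chosen path from the others, shows that the maximum delay never rises, and telescopes.

For *fixed* lengths, discarding the worst $\epsilon$-fraction of a fractional solution and applying Markov's inequality is a classical idea. It is the filtering technique of Lin and Vitter [5], also used by Shmoys, Tardos, and Aardal [6], and we borrow it. In our setting the lengths are not fixed: a deletion can speed up other paths and change their ranking. Our observation is that the filtering argument still applies, because any path that loses traffic was at least as slow at the start as any surviving path is at the end.

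**Contributions.**

▷ We prove [1, Thm. 4] in full, in the model of [1], from the observation above (Sec. III). The total delay of the intermediate flows and of the output plays no role. The proof thus needs no per-iteration estimate of total delay, no link-by-link accounting, and no telescoping sum.

▷ As a separate supplement, we obtain the same bounds from an exact optimum of one convex program, provided that $D>0$ and loaded links have positive cost (Sec. IV). The program is essentially the one behind the heuristic of [1], with different parameters.

## II. Problem Definition

We use the model of [1]. Let $G=(V,E)$ be a directed graph with a sender $s$ and a receiver $t\ne s$, and let $\mathcal P$ be the set of simple paths from $s$ to $t$. A flow $f$ assigns a rate $x^p(f)\ge0$ to each $p\in\mathcal P$, and it *uses* $p$ if $x^p(f)>0$. Its throughput is $|f|\triangleq\sum_p x^p(f)$, and its load on link $e$ is $x_e(f)\triangleq\sum_{p\ni e}x^p(f)$.

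Each link has a delay function $d_e$ and a cost function $c_e$, both non-negative, non-decreasing, differentiable, and convex. A delay may also increase continuously to $+\infty$ at a capacity, as an M/M/1 delay does, with the convention $0\cdot\infty=0$. The model further assumes that $c_e(x)>0$ for $x>0$, which we need only in Sec. IV.

The delay and the cost of a path are

$$d^p(f)\triangleq\sum_{e\in p}d_e(x_e(f)),\qquad c^p(f)\triangleq\sum_{e\in p}c_e(x_e(f)).$$

The total delay, total cost, and maximum delay of a flow are

$$\mathcal T(f)\triangleq\sum_p x^p(f)\,d^p(f),\qquad \mathcal C(f)\triangleq\sum_p x^p(f)\,c^p(f),\qquad \mathcal M(f)\triangleq\max_{p:\,x^p(f)>0}d^p(f).$$

Write $f\le h$ if $x^p(f)\le x^p(h)$ for all $p$. Since the link functions are non-negative and non-decreasing,

$$f\le h\quad\Longrightarrow\quad \mathcal C(f)\le\mathcal C(h)\ \text{ and }\ d^p(f)\le d^p(h)\ \text{ for all }p.\tag{2}$$

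Given $R>0$ and $D\ge0$, the problem and its average-delay counterpart are

$$(\mathsf{DTC}):\quad\min\ \mathcal C(f)\quad\text{s.t.}\quad |f|=R,\ \ \mathcal M(f)\le D,$$

$$(\mathsf{ATC}):\quad\min\ \mathcal C(f)\quad\text{s.t.}\quad |f|=R,\ \ \mathcal T(f)\le DR.$$

ATC has a continuous objective and a compact feasible set, so it has an optimum whenever it is feasible.

## III. The Approximation Algorithm

We restate Algorithm 1 of [1]. The choice of optimum in Line 1 and the breaking of ties in Line 3 are arbitrary.

> **Algorithm 1** (from [1])
>
> 1. Let $g$ be an optimal solution of ATC. Set $f=g$ and $b=\epsilon R$.
> 2. While $b>0$, repeat Lines 3 and 4.
> 3. Among the paths used by $f$, pick a path $p$ with the largest current delay $d^p(f)$.
> 4. Let $\delta=\min\{b,x^p(f)\}$. Subtract $\delta$ from $x^p(f)$ and from $b$.
> 5. Return $f$.

**Theorem 1** ([1, Thm. 4]): *Let $f_{\mathsf{OPT}}$ be an optimal solution of DTC. For every $\epsilon\in(0,1)$, Algorithm 1 returns a flow $f$ with*

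$$\mathcal C(f)\le\mathcal C(f_{\mathsf{OPT}}),\qquad |f|=(1-\epsilon)R,\qquad \mathcal M(f)\le D/\epsilon.$$

*Proof:* Every path used by $f_{\mathsf{OPT}}$ has delay at most $D$, so $f_{\mathsf{OPT}}$ is feasible for ATC. Hence $g$ exists and $\mathcal C(g)\le\mathcal C(f_{\mathsf{OPT}})$. Each iteration empties a path or ends the loop, and $\epsilon R<|g|$. The algorithm therefore returns a flow $f\le g$ with $|f|=(1-\epsilon)R$, and (2) gives the cost bound.

Fix a path $q$ used by the returned flow $f$. Let $p$ be any path picked in Line 3, and let $h$ be the flow at that moment, so that $f\le h\le g$. Then $h$ uses $q$, and $p$ is a slowest path used by $h$. Together with (2), this gives

$$d^q(f)\ \le\ d^q(h)\ \le\ d^p(h)\ \le\ d^p(g).\tag{3}$$

The picked paths lose a total rate of $\epsilon R$, so they carry at least that much in $g$. By (3), each of them has delay at least $d^q(f)$ in $g$. Therefore

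$$\epsilon R\cdot d^q(f)\ \le\ \mathcal T(g)\ \le\ DR,$$

that is, $d^q(f)\le D/\epsilon$. ■

We add two remarks, neither of which is needed for Thm. 1.

*Running time.* The algorithm is unchanged, and so is its complexity. In the link loads, ATC is a convex program of polynomial size, because $\mathcal T=\sum_e x_ed_e(x_e)$ and $\mathcal C=\sum_e x_ec_e(x_e)$. Any link flow from $s$ to $t$ can be decomposed in polynomial time into at most $|E|$ paths and cycles [8, Ch. 8]. Dropping the cycles raises neither total cost nor total delay. The loop then runs at most $|E|$ times.

*The omitted lemma of [1].* Inequality (1) also follows from (3). Take $q$ to be a slowest path used by $f$, and apply (2) to the first sum below and (3) to the second:

$$\mathcal T(g)=\sum_p x^p(f)\,d^p(g)+\sum_p\big(x^p(g)-x^p(f)\big)\,d^p(g)\ \ge\ \mathcal T(f)+\epsilon R\cdot\mathcal M(f).$$

## IV. An Approach without Deletion

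If we are free to change the algorithm, the loop can be dropped as well. For $D>0$, consider the problem

$$\min\ \mathcal C(f)\quad\text{s.t.}\quad |f|-\frac{\epsilon}{D}\,\mathcal T(f)\ \ge\ (1-\epsilon)R,\qquad |f|\le R.\tag{4}$$

Like ATC, it is a convex program in the link loads and has an optimum whenever it is feasible. Apart from the bound $|f|\le R$, it is problem (7) of [1] with deadline $D/\epsilon$ and parameter $r=(1-\epsilon)R$.

In [1] that problem drives a heuristic, which searches over $r$ and can fail on feasible instances. Our parameters make $f_{\mathsf{OPT}}$ feasible, so no search is required. The second paragraph of the following proof is a condensed form of the argument for [1, Lem. 3].

**Theorem 2:** *Suppose that $D>0$ and that $c_e(x)>0$ for all $e\in E$ and $x>0$. Let $f_{\mathsf{OPT}}$ be an optimal solution of DTC, and let $\epsilon\in(0,1)$. Then (4) is feasible, and each of its optimal solutions $f$ satisfies*

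$$\mathcal C(f)\le\mathcal C(f_{\mathsf{OPT}}),\qquad |f|\ge(1-\epsilon)R,\qquad \mathcal M(f)\le D/\epsilon.$$

*Proof:* Since $|f_{\mathsf{OPT}}|=R$ and $\mathcal T(f_{\mathsf{OPT}})\le DR$, the flow $f_{\mathsf{OPT}}$ is feasible for (4). This gives the cost bound. The throughput bound follows from the first constraint, as $\mathcal T(f)\ge0$.

The left side of that constraint equals $\sum_p x^p(f)\big(1-\epsilon\,d^p(f)/D\big)$. Suppose that $f$ uses a path $q$ with $d^q(f)>D/\epsilon$, and set the rate of $q$ to zero. This removes a negative term from the sum and, by (2), lowers no other term. The flow thus stays feasible. Its cost loses the positive term $x^q(f)\,c^q(f)$, and no other term of the cost grows. This contradicts the optimality of $f$. ■

## V. Conclusion

The delay guarantee of [1] is Markov's inequality for the flow with which the algorithm starts. Load-dependent delays add only the comparison (3), which uses nothing about them beyond monotonicity. When the deadline and the costs of loaded links are positive, an exact optimum of (4) meets the same bounds without any deletion.
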